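# Asymptotic Bounds with the Resubstitution Estimate for Nearest Neighbor Rules on Subsamples of Any Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We bound the largest deviation of the resubstitution estimate from the conditional probability of error, taken over the Euclidean nearest neighbor rules on all subsets of a sample. Suppose that the observation has a density in $\mathbb R^d$ and that the Bayes probability of error is at most a small number $\epsilon$. In the limit of large samples, the expected largest deviation is then $O((\log\log(1/\epsilon))^2/\log(1/\epsilon))$, whatever the dimension and the number of classes. An example attains the order $1/\log(1/\epsilon)$ as soon as $d\ge\log(1/\epsilon)$. For fixed $d\ge2$, the worst case lies between the orders $\epsilon^{2/(d+1)}$ and $\epsilon^{2/(d+20)}\log^2(1/\epsilon)$. In sufficiently high dimension, a subset that classifies the whole sample correctly can have a limiting probability of error of at least a constant times $1/\log^2(1/\epsilon)$.**

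## I. Introduction

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed, with $X$ in $\mathbb R^d$ and $\theta$ in a finite or countable set of classes. Let $D_n$ denote the last $n$ pairs and $L^*$ the Bayes probability of error. For a nonempty $S\subseteq\{1,\dots,n\}$, let $g_S(x)$ be the class of the point $X_i$, $i\in S$, closest to $x$ in Euclidean distance, with ties going to the smallest index. The conditional probability of error of this rule and its resubstitution estimate are

$$L_n(S)=P\{g_S(X)\ne\theta\mid D_n\},\qquad \hat L_n(S)=\frac1n\sum_{i=1}^n I_{\{g_S(X_i)\neq\theta_i\}}.$$

Devroye and Wagner [1] showed that these are close for large $n$, however the sample is condensed, provided that at most a prescribed number $k$ of points is kept. Later work sharpened the dependence on $k$. The Vapnik–Chervonenkis dimension of two-class rules with $k$ prototypes has order $dk\log k$ when $d\ge4$ (Anthony [2], building on Gunn and Kuncheva [3]). For subsets of the sample, compression arguments give deviations of order $\sqrt{(k/n)\log(n/k)}$ in any dimension [4], [5, Ch. 19], [6], and this order is optimal for general compression schemes [7]. All these bounds require $k$ to be small compared with $n$. The condensing procedures of Hart [8], Gates [9], and Ritter *et al.* [10] prescribe no such $k$.

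Here we ask what remains when the restriction on size is dropped. That is, how large is

$$\Delta_n=\max_{S}|\hat L_n(S)-L_n(S)|, \tag{1}$$

where $S$ ranges over all $2^n-1$ nonempty subsets?

In general $\Delta_n$ does not tend to zero, since the full sample has $\hat L_n=0$ when $X$ has a density. For the full sample, however, the limiting expected deviation is at most $2L^*$ (Cover and Hart [11]; see also [5, Ch. 5]). Thus, when $L^*$ is small, resubstitution is accurate both for the small subsets and for the largest one. We show that, for densities, the subsets in between obey a bound depending on $L^*$ alone, but that the best such bound decreases only logarithmically with $L^*$.

## II. Results

For $0<\epsilon<1$, put

$$\psi(d,\epsilon)=\frac{1}{d(\epsilon^{-2/d}-1)}.$$

For fixed $d$ this behaves like $\epsilon^{2/d}/d$ as $\epsilon\to0$. For fixed $\epsilon$ it increases with $d$ to $1/(2\log(1/\epsilon))$. Throughout, $C$, $c$, and $\epsilon_0$ are positive absolute constants, and $C$ and $c$ may change from line to line.

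*Theorem 1:* Let $X$ have a density in $\mathbb R^d$, let $0<\epsilon\le\epsilon_0$, and suppose that $L^*\le\epsilon$. Then

$$\limsup_{n\to\infty}E\Delta_n\le C\,\psi(d+20,\epsilon)\,\log^2\frac1{\psi(d+20,\epsilon)}. \tag{2}$$

In particular, for every $d$ and every number of classes,

$$\limsup_{n\to\infty}E\Delta_n\le C\,\frac{(\log\log(1/\epsilon))^2}{\log(1/\epsilon)}. \tag{3}$$

It follows that $E\Delta_n\to0$ whenever $X$ has a density and $L^*=0$.

Both lower bounds use the distribution

$$X\text{ uniform on }[0,1]^d,\qquad P\{\theta=2\mid X\}=\epsilon,\qquad P\{\theta=1\mid X\}=1-\epsilon, \tag{4}$$

for which $L^*=\epsilon$.

*Theorem 2:* Let $d\ge2$ and $0<\epsilon\le10^{-3}$. Under (4), there are subsets $S_n=S_n(D_n)$ with

$$\liminf_{n\to\infty}E\{L_n(S_n)-\hat L_n(S_n)\}\ge c\,\psi(d+1,\epsilon). \tag{5}$$

If $d\ge\log(1/\epsilon)$, then $\psi(d+1,\epsilon)\ge1/(7\log(1/\epsilon))$. Hence the supremum of $\limsup_n E\Delta_n$, over all dimensions and all distributions with a density and $L^*\le\epsilon$, is

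$$(\log(1/\epsilon))^{-1+o(1)},\qquad\epsilon\to0.$$

In a fixed dimension $d\ge 2$, the worst case lies between two powers of $\epsilon$ whose exponents are both $2/d+O(1/d^2)$.

The procedures in [8]–[10] produce *consistent* subsets, those with $\hat L_n(S)=0$. Under the assumptions of Theorem 1, (2) and (3) bound the limiting expected probability of error of every procedure of this kind. One might hope that consistency restores something like the Cover–Hart inequality. The next theorem rules out every dimension-free bound of the form $C(L^*)^\alpha$, $\alpha>0$.

*Theorem 3:* Let $0<\epsilon\le\epsilon_0$, and let $d$ be sufficiently large, depending on $\epsilon$. Under (4), there are subsets $S_n=S_n(D_n)$ with $\hat L_n(S_n)=0$ almost surely and

$$\liminf_{n\to\infty}EL_n(S_n)\ge\frac{c}{\log^2(1/\epsilon)}. \tag{6}$$

These subsets are even selective in the sense of [10]: every sample point is closer to a retained point of its own class than to any sample point of the other class.

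## III. Discussion

Suppose that several condensed samples are compared and the one with the smallest $\hat L_n$ is chosen. Its probability of error is within $2\Delta_n$ of the best among the candidates. Theorem 1 therefore applies however many candidates there are, however large they are, and however they were obtained. Unlike the bound in [1], it requires the prototypes to be sample points carrying their own labels.

The density cannot be dispensed with. Let $X$ be uniform on the three segments $[0,1]\times\{-1,0,1\}$, with $\theta=2$ on the bottom segment and $\theta=1$ on the others, so that $L^*=0$. Keep all the bottom sample points, together with those top sample points whose abscissa is within $1/n$ of the abscissa of a middle sample point. With probability tending to one, the two outer segments are classified correctly. A middle point receives the class of the retained point with the nearest abscissa, so adding that middle point to the sample can only help it. It changes an error into a correct decision when the only other sample points within horizontal distance $3/n$ are a top point within $1/n$ and a bottom point between $1/n$ and $2/n$. This event has a positive limiting probability, so $\liminf E\Delta_n>0$.

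For any given $n$, the segments can be thickened slightly with almost no change in the expected deviation of this rule. Thus the limit in (3) is not approached uniformly over densities, even in the plane with $L^*=0$.

Three gaps remain. The bounds (2) and (5) differ by a squared logarithm, and they differ in the shift of the dimension. Also, for consistent subsets, (3) and (6) place the exponent of $1/\log(1/\epsilon)$ between 1 and 2 without determining it. The constants in the proofs are not suitable for numerical use. Theorem 3 concerns what consistency alone guarantees, and makes no claim about the particular algorithms of [8]–[10].

## IV. Proofs

To prove Theorem 1, we replace $S$ by a small subset, using random sampling in the manner of Clarkson and Shor [12]. We then show that nearly all the points at which the decision changes lie in a thin set determined by few sample points. The compression argument of [4] and [5] applies both to the small subset and to the thin set.

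Write $|A|$ for Lebesgue measure. The main tool is the Brunn–Minkowski inequality [13]: for nonempty compact sets, $|A+B|^{1/d}\ge|A|^{1/d}+|B|^{1/d}$. It implies $|(1-\alpha)A+\alpha B|\ge|A|^{1-\alpha}|B|^\alpha$ for $0\le\alpha\le1$.

*Lemma 1:* Let $y,a_1,\dots,a_m$ be points with $\|a_i-y\|\ge\delta>0$, and put

$$K_s=\{x:\|x-y\|^2+s\le\|x-a_i\|^2\text{ for all }i\}.$$

If $|K_0|$ is at most the volume of a ball of radius $r$, then for $s\ge0$,

$$|K_s|\le|K_0|e^{-ds/(4r^2)},\qquad K_{-s}\subseteq y+(1+s/\delta^2)(K_0-y).$$

*Proof:* Take $y=0$, so that $K_s$ is defined by $2\langle x,a_i\rangle\le\|a_i\|^2-s$. The inclusion follows at once.

The set $K_0$ is compact, since it is closed and convex with finite volume and nonempty interior. Suppose that $K_s$ is nonempty, and let $r_s$ be the radius of a ball of the same volume. If $0\le\alpha\le1$ and $\|b\|^2\le\alpha(1-\alpha)s$, then

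$$2\langle b,a_i\rangle\le(1-\alpha)\|a_i\|^2+\alpha s,$$

so $\alpha K_s+b\subseteq K_0$. By the Brunn–Minkowski inequality, $r_0\ge\alpha r_s+\sqrt{\alpha(1-\alpha)s}$. Maximizing over $\alpha$ gives $2r_0\ge r_s+\sqrt{r_s^2+s}$. Therefore $r_s\le r_0(1-s/(4r_0^2))\le r_0e^{-s/(4r^2)}$. ∎

*Lemma 2:* Let $t$ be continuous and concave on a compact convex set $K$, with $t\ge-\tau$. If $0<\tau\le\Theta$, $N\ge1$, and $|\{t\ge\Theta\}|\ge|K|/N>0$, then

$$|\{t<\tau\}|\le(2\tau/\Theta)|K|\log N.$$

*Proof:* Let $\alpha=2\tau/(\Theta+\tau)$. By concavity, $\{t\ge\tau\}$ contains $(1-\alpha)K+\alpha\{t\ge\Theta\}$. Its volume is therefore at least $|K|N^{-\alpha}\ge|K|(1-\alpha\log N)$. ∎

The next lemma averages over copies of a finite configuration, a device used by Larman and Rogers [14].

*Lemma 3:* Let $A$ be a measurable subset of a cube $Q$, and let $Q^+$ be the closed $r$-neighborhood of $Q$. If $A$ fills at most a fraction $\gamma$ of every ball of radius $r$ centered in $A$, then

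$$|A|\le\Big(\gamma+\frac1{d+1}\Big)|Q^+|.$$

*Proof:* Let $u_0=0,u_1,\dots,u_d$ be the vertices of a regular simplex with uniformly random orientation. Choose its edge length independently, distributed as the norm of a uniform point in the ball of radius $r$. Each difference $u_i-u_l$, $i\ne l$, is then uniform in that ball. The function $N(x)=\sum_iI_A(x+u_i)$ vanishes outside $Q^+$. By the Cauchy–Schwarz inequality,

$$(d+1)^2|A|^2\le|Q^+|\,E\int N^2\le|Q^+|\,|A|\,\big(d+1+d(d+1)\gamma\big).\qquad∎$$

### Proof of Theorem 1

*1) Parameters.* Fix $\lambda\in(\epsilon,2\epsilon)$, and put

$$T=\log(1/\lambda),\qquad q=1/\psi(d+20,\lambda),\qquad W=q^5,\qquad V=1/(\lambda W).$$

Since $q\ge2T$, both $T$ and $q$ are large when $\epsilon_0$ is small. We shall need

$$d\big((V/W)^{2/d}-1\big)\ge cq. \tag{7}$$

To see this, let $D=d+20$ and $\zeta=2T/D$. Then $q=D(e^\zeta-1)\le\min(D,2T)e^\zeta$. For large $T$ it follows that

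$$\frac2d\log\frac VW\ge\zeta-\frac{20}d\log\min(D,2T)\ge\max(\zeta-C_0,\ \zeta/2),$$

where $C_0=20\log21$. Thus $(V/W)^{2/d}-1\ge\frac12e^{-C_0}(e^\zeta-1)$, and (7) follows from $d\ge D/21$. In particular, $V>W$.

*2) Ordinary points.* Let $f$ be the density of $X$. There are finitely many disjoint cubes $Q_j$, numbers $c_j>0$, and classes $\xi_j$ such that $\sum_jc_j|Q_j|\le2$ and the set

$$G=\bigcup_j\{x\in Q_j:f(x)\le c_j\}\times\{\xi_j\}$$

has probability at least $1-\lambda$. Indeed, by martingale convergence, we may take enough cubes of a fine dyadic grid, with $c_j$ equal to twice the average of $f$ on $Q_j$ and $\xi_j$ the most probable class there.

Put $v_j(A)=nc_j|A|$, and let $r_j(a)$ be the radius of a ball of $v_j$-volume $a$. Let $\mu(A)=P\{X\in A,\ (X,\theta)\in G\}$, and let $\mu_n$ be its empirical version. Then

$$\sum_jv_j(Q_j)\le2n,\qquad\mu(A)\le v_j(A)/n\quad\text{for }A\subseteq Q_j. \tag{8}$$

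Suppose that $X_i\in Q_j$. Call a point $x$ *clear for $i$* if no sample point other than $X_i$ is within $r_j(1/W)$ of $x$, and no sample point of a class other than $\xi_j$ is within $r_j(V)$ of $x$. Call $i$ *ordinary* if

- $(X_i,\theta_i)\in G$, and $X_i$ is farther than $n^{-1/(2d)}$ from the boundary of its cube $Q_j$;
- $X_i$ is clear for $i$;
- at least half the volume of the ball of radius $r_j(1/W)$ about $X_i$ is clear for $i$.

Condition on $(X_i,\theta_i)=(y,\xi_j)\in G$. For almost every $y$, Lebesgue's differentiation theorem shows that any given point of the last ball fails to be clear with probability at most

$$1/W+V\,P\{\theta\ne\xi_j\mid X=y\}+o(1),$$

uniformly over the ball. Markov's inequality and Fatou's lemma give

$$\limsup_nP\{i\text{ is not ordinary}\}\le\lambda+3(1/W+V\lambda)\le7/W.$$

Let $\mathcal E_1$ be the event that at most $n/\sqrt W$ indices are not ordinary. Then $\limsup_nP(\mathcal E_1^c)\le7/\sqrt W$.

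*3) Thinning.* For a point $y$ and an index set $I$, write

$$K_s(y,I)=\{x:\|x-y\|^2+s\le\|x-X_m\|^2\text{ for all }m\in I\}.$$

Let $i\notin I$ be ordinary, with $X_i\in Q_j$. The convex set $K_0(X_i,I)$ contains the ball of radius $r_j(1/W)/2$ about $X_i$. If it also contains a point at distance $\Lambda r_j(1/W)$ from $X_i$, where $\Lambda\ge1$, then it contains a cone of $v_j$-volume at least $\kappa_d\Lambda/W$ within that distance. Here $\kappa_d>0$ depends only on $d$. Fix $\Lambda$ so that this volume exceeds $W$. For large $n$, the cone lies in $Q_j$. Consequently,

$$v_j(K_0(X_i,I)\cap Q_j)\le W\ \Longrightarrow\ K_0(X_i,I)\text{ lies within }O(n^{-1/d})\text{ of }X_i, \tag{9}$$

and the whole cell then lies in $Q_j$. The implied constant depends neither on the sample nor on $I$.

We claim that every set $U$ of ordinary indices has a subset $U^\circ$, of size at most $3n/\sqrt W$, such that

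$$v_j(K_0(X_i,U^\circ))\le W\quad\text{whenever }i\in U\setminus U^\circ,\ X_i\in Q_j. \tag{10}$$

Form $I$ by taking each member of $U$ independently with probability $p=W^{-1/2}$. For almost every $x$, the members of $U$ have distinct distances from $x$. The $m$th nearest, say $i$, satisfies $i\notin I$ and $x\in K_0(X_i,I)$ with probability $(1-p)^m$. Summing over $m$, integrating over $x$, and using (8), we obtain

$$E\sum_j\ \sum_{i\in U\setminus I,\ X_i\in Q_j}v_j(K_0(X_i,I)\cap Q_j)\le2n/p,$$

where the expectation is over $I$ alone. Add to $I$ every $i$ whose term exceeds $W$. The resulting set has expected size at most $pn+2n/(pW)=3n/\sqrt W$. Adding points only shrinks cells, so (9) proves the claim.

Now let $S$ be any nonempty subset, and let $U$ be its set of ordinary indices. Define

$$S'=(S\setminus U)\cup U^\circ,\qquad Y=S\setminus S',\qquad R=Y^\circ,\qquad k=\lceil4n/\sqrt W\rceil.$$

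On $\mathcal E_1$, both $S'$ and $R$ have at most $k$ members. The cells $K_0(X_i,S')$ for $i\in Y$, and $K_0(X_i,R)$ for $i\in Y\setminus R$, satisfy the volume bound in (10) and the conclusion of (9). In particular, $S'$ is nonempty.

*4) Where $g_S$ and $g_{S'}$ differ.* Put

$$\tau_j=12\,r_j(W)^2(\log W)/d.$$

For $i\notin I$, let $Z(i,I)=K_{\tau_j}(X_i,I)\cap Q_j$ if $X_i\in Q_j$ and $v_j(K_0(X_i,I))\le W$. Otherwise let $Z(i,I)$ be empty. Lemma 1 and (8) give

$$\mu(Z(i,I))\le1/(nW^2). \tag{11}$$

For index sets $I,I'$, and for $l\in I'$ with $X_l\in Q_j$, define

$$B_l=K_0(X_l,I')\cap K_{-\tau_j}(X_l,I),$$

$$t_l(x)=\min_{m\in I:\ \theta_m\ne\xi_j}\|x-X_m\|^2-\|x-X_l\|^2,$$

where an empty minimum is infinite. Let $H(I,I')$ be the union of the sets $\{x\in B_l:t_l(x)<\tau_j\}$. It depends only on the sample pairs indexed by $I\cup I'$. We claim that

$$\{g_S\ne g_{S'}\}\subseteq H(S',R)\cup\bigcup_{i\in Y}Z(i,S')\cup\bigcup_{i\in Y\setminus R}Z(i,R). \tag{12}$$

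Let $x$ belong to the left side and to none of the sets $Z$. Its nearest neighbor in $S$ has an index $i\in Y$. If $X_i\in Q_j$, then $\theta_i=\xi_j$, and $x\in Q_j$ by (9). The nearest neighbor $X_m$ of $x$ in $S'$ therefore has $\theta_m\ne\xi_j$. Since $x\notin Z(i,S')$,

$$\|x-X_i\|^2\le\|x-X_m\|^2<\|x-X_i\|^2+\tau_j.$$

Let $X_l$ be the nearest neighbor of $x$ in $R$. Either $l=i$, or $i\notin R$ and $x\notin Z(i,R)$. In both cases,

$$\|x-X_i\|^2\le\|x-X_l\|^2<\|x-X_i\|^2+\tau_j.$$

Thus $\|X_l-X_i\|=O(n^{-1/d})$, so $X_l\in Q_j$ for large $n$. The two displays give $x\in B_l$ and $t_l(x)<\tau_j$. This proves (12).

*5) The size of $H(S',R)$.* Let $l\in R$, with $X_l\in Q_j$. Since $R\subseteq Y$, Lemma 1 with $\delta=r_j(1/W)$ yields

$$v_j(B_l)\le W\big(1+12W^{4/d}(\log W)/d\big)^d\le W^{17}.$$

The dilation factor does not depend on $n$, so $B_l\subseteq Q_j$ for large $n$.

If $t_l$ is infinite, then $l$ contributes nothing to $H$. Otherwise $t_l$ is a minimum of affine functions, hence concave, and $t_l\ge-\tau_j$ on $B_l$. Every point within $r_j(1/W)$ of $X_l$ that is clear for $l$ belongs to $B_l$ and satisfies

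$$t_l\ge\Theta_j:=r_j(V)^2-r_j(W)^2.$$

These points have $v_j$-volume at least $1/(2W)$. By (7), $\tau_j/\Theta_j\le C(\log q)/q\le1$. Apply Lemma 2 with $N=2W^{18}$. The sets $B_l$ have disjoint interiors, so summing and using (8) gives

$$\mu(H(S',R))\le C(\log q)^2/q. \tag{13}$$

*6) The discarded points.* Let $A(I)$ be the union over $j$ of the sets

$$A_j=\{y\in Q_j:\ \|y-X_m\|>r_j(V)\text{ for all }m\in I,\quad v_j(K_0(y,I))\le W\}.$$

If $i\in Y$ and $g_S(X_i)\ne g_{S'}(X_i)$, then the nearest neighbor of $X_i$ in $S'$ belongs to another class. Since $X_i$ is clear for $i$, it follows that $X_i\in A(S')$.

We show that, for every $I$ and all large $n$,

$$\mu(A(I))\le C/q. \tag{14}$$

For $y\in A_j$, the cell $K_0(y,I)$ contains a ball of $v_j$-volume $2^{-d}V$. Hence $A(I)$ is empty if $V/W>2^d$.

Suppose instead that $V/W\le2^d$. Then (7) gives $q\le C\log(V/W)\le C\min(d,V/W)$. If $y,y'\in A_j$ and $\|y-y'\|\le r_j(V)$, then $y'\in K_0(y,I)$. So Lemma 3 applies to $A_j$ with $r=r_j(V)$ and $\gamma=W/V$. For large $n$ it gives $\mu(A(I))\le3(W/V+1/(d+1))$, and (14) follows.

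*7) Counting.* Consider an event for $(X,\theta)$ that is determined by at most $2k$ specified sample pairs. Condition on these pairs and apply Hoeffding's inequality [15] to the others. The frequency and the probability of the event differ by more than $2k/n+1/q$ with probability at most $2e^{-2n/q^2}$.

Let $\mathcal E_2$ be the event that no such deviation occurs, for any $I,I'$ of size at most $k$, for the error event of $g_I$ or for the parts of $G$ lying over $H(I,I')$ and $A(I)$. There are at most $(en/k)^k$ index sets of size at most $k$, and $k/n\to4q^{-5/2}$. Since $q$ is large,

$$P(\mathcal E_2^c)\le6(en/k)^{2k}e^{-2n/q^2}\to0.$$

Let $\mathcal E_3$ be the event that, for all disjoint $I,J$ of size at most $k$, fewer than $k$ indices $m\notin I\cup J$ satisfy both $(X_m,\theta_m)\in G$ and $X_m\in\bigcup_{i\in J}Z(i,I)$. By (11),

$$P(\mathcal E_3^c)\le(en/k)^{3k}\Big(\frac k{nW^2}\Big)^k\le\Big(\frac{e^3}{16W}\Big)^k\to0.$$

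Suppose that $\mathcal E_1,\mathcal E_2,\mathcal E_3$ all occur. For every $S$, (11) and (12) give

$$|L_n(S)-L_n(S')|\le\lambda+2/W^2+\mu(H(S',R)).$$

Next we count the sample points at which the two rules differ. There are none with indices in $S'$. Those with indices in $Y$ lie in $A(S')$. At most $n/\sqrt W$ sample pairs lie outside $G$. Among the pairs in $G$ with indices outside $S$, fewer than $k$ lie over each of the two unions of sets $Z$ in (12). Otherwise we could take $k$ of them, choose one covering index $i$ for each, and contradict $\mathcal E_3$. Thus

$$|\hat L_n(S)-\hat L_n(S')|\le W^{-1/2}+2k/n+\mu_n(A(S'))+\mu_n(H(S',R)).$$

On $\mathcal E_2$, each of $\hat L_n(S')$, $\mu_n(A(S'))$, and $\mu_n(H(S',R))$ is within $2k/n+1/q$ of the corresponding probability. Together with (13), (14), and $\lambda\le1/W$, this gives $\Delta_n\le C(\log q)^2/q$. Since $\Delta_n\le1$ always,

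$$\limsup_nE\Delta_n\le C(\log q)^2/q+7/\sqrt W.$$

Letting $\lambda$ decrease to $\epsilon$ proves (2). The function $x\log^2(1/x)$ increases for small $x$, and $\psi(d+20,\epsilon)\le1/(2\log(1/\epsilon))$, so (3) follows. ∎

### Proof of Theorem 2

We begin with a reduction that also serves for Theorem 3. Magnify the cube by $n^{1/d}$. On bounded windows inside the cube, the sample converges in total variation to a Poisson process of unit intensity whose points independently have class 2 with probability $\epsilon$.

Our selection rules keep every point of class 2. They decide whether to keep a point of class 1 by examining the sample within a fixed distance of it. They are periodic in the first coordinate and translation invariant in the others. Since a point of class 2 is likely to be near any given $x$, the decision at $x$ is determined within a bounded window, except with arbitrarily small probability.

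In the Poisson model, let $p(x)$ be the probability that $x$ is assigned class 2. Let $p^+(x)$ be the same probability when $x$ is first added to the sample with class 1. With bars denoting averages over a period,

$$\liminf_nEL_n(S_n)\ge(1-\epsilon)\,\overline p,\qquad\lim_nE\hat L_n(S_n)=(1-\epsilon)\,\overline{p^+}. \tag{15}$$

*Parameters.* Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Define $u>0$ by

$$(1+u)^{d/2}\sqrt{du}=\frac{\omega_{d-1}}{144\,\epsilon\,\omega_d\sqrt d}.$$

Since $\sqrt{d/(2\pi)}\le\omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}$, the right side lies between $1/(400\epsilon)$ and $1/(200\epsilon)$. The left side is increasing in $u$ and is at most $\sqrt e$ at $u=1/d$. Hence $u\ge1/d$ and $du\ge(1+u)/2$. It follows that $(1+u)^{(d+1)/2}\le1/\epsilon$, so

$$1/(du)\ge\psi(d+1,\epsilon). \tag{16}$$

Choose $a,b>0$ with $a^2=ub^2$ and $\epsilon\,\omega_d(a^2+b^2)^{d/2}=1/4$. Put $w=b^2/(4d)$ and $h=w/(9a)$. Then $w\le a^2$ and $h\le a$, and the definition of $u$ gives

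$$\omega_{d-1}b^{d-1}h=1. \tag{17}$$

*The subset.* Write $x=(s,\bar x)$ with $\bar x\in\mathbb R^{d-1}$, and let $e(x)$ be the distance from $x$ to the nearest point of class 2. The function $\beta(x)=e(x)^2-s^2$ is concave in $s$, being a minimum of affine functions of $s$. Call $x$ *critical* if

$$0\le s\le4a,\qquad b^2-w\le\beta(x)\le b^2,\qquad\beta(0,\bar x)>a^2+b^2.$$

This property depends only on the points of class 2. Each critical sample point $x$ of class 1 nominates all the points of class 1 in the layer $-h<s<0$ that are closer to it than $e(x)$. Repeat this construction after translating the first coordinate by each multiple of $10a$. Keep the nominated points and all points of class 2.

Adding a point of class 1 to the sample can only add points of class 1 to the subset. Therefore $p(x)-p^+(x)$ is the probability that adding $x$ changes its assigned class from 2 to 1.

*The critical set.* Fix $\bar x$. The chord of $\beta$ from $s=0$ to a critical point has slope at most $-a/4$. By concavity, the critical points on this line lie in an interval of length at most $4w/a$.

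For a lower bound on their length, consider the conditions

$$e(0,\bar x)^2>a^2+b^2,\qquad e(8a,\bar x)^2>b^2,\qquad e(4a,\bar x)^2<b^2-w+16a^2.$$

Each of the first two fails with probability at most $1/4$. Since

$$b^2-w+16a^2\ge(a^2+b^2)\Big(1+\frac{14}{d+1}\Big)$$

and $(1+14/(d+1))^{d/2}\ge5$, the third fails with probability at most $e^{-5/4}$. Thus all three hold with probability at least $1/5$.

When they do, $\beta$ descends through $[b^2-w,b^2]$ between $s=0$ and $s=4a$. Its chord from $4a$ to $8a$ has slope at least $-16a$, so by concavity the descent takes a length of at least $w/(16a)$. Averaged over a period, the probability of being critical is therefore at least

$$\frac15\cdot\frac w{16a}\cdot\frac1{10a}=\frac1{3200\,du}. \tag{18}$$

*The change of decision.* Condition on the points of class 2. Let $x=(s,\bar x)$ be critical, and let $B$ be the open ball of radius $e(x)$ about it. A point $(-t,\bar y)$ with $0<t<h$ belongs to $B$ exactly when

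$$\|\bar y-\bar x\|^2<\beta(x)-2st-t^2.$$

Here $0\le2st+t^2\le w$. By (17), $B$ meets this layer in a volume between $(1-1/(2d))^{(d-1)/2}\ge3/4$ and 1.

For $m\ne0$, the layer translated by $10am$ is at distance at least $s+|m|a$ from $x$. It meets $B$ in a volume at most $(1-m^2u)_+^{(d-1)/2}\le e^{-m^2/4}$. All the layers together thus meet $B$ in a volume at most 5.

With probability at least $\frac34(1-\epsilon)e^{-5}$, the layers contain exactly one sample point $y$ of class 1 in $B$, and $y$ lies in the untranslated layer. The critical positions from which $y$ could be nominated have volume at most $\omega_{d-1}b^{d-1}\cdot4w/a=36$. They are disjoint from the layers, so with conditional probability at least $e^{-36}$ they contain no sample point of class 1.

On this event, $B$ contains no retained point, and $x$ is assigned class 2. Once $x$ is added, it nominates $y$ and is assigned class 1. Hence $p(x)-p^+(x)\ge cP\{x\text{ is critical}\}$, and (5) follows from (15), (16), and (18). ∎

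### Proof of Theorem 3

We use the same Poisson model. We also use Mecke's formula [16]: for a Poisson process $\Pi$ with intensity measure $\nu$ and a nonnegative $F$,

$$E\sum_{x\in\Pi}F(x,\Pi)=\int EF(x,\Pi\cup\{x\})\,\nu(dx).$$

Let $V=1/\epsilon$ and $T=\log V$. Let $\varphi$ and $\bar\Phi$ be the density and upper tail of a standard normal variable $N$. Define $\rho$ by $\bar\Phi(\rho)=\epsilon$, so that $1\le\rho^2\le2T$. By log-concavity,

$$\bar\Phi(s+t)\le2\bar\Phi(s)\bar\Phi(t),\qquad s,t\ge0. \tag{19}$$

Let $r(v)$ be the radius of a ball of volume $v$, and let $U_v$ be uniform in that ball about the origin. Put $\sigma(x)=\sqrt d\,x^1/r(1)$, where $x^1$ is the first coordinate of $x$. For fixed $v$, the density of $\sigma(U_v)$ converges to $\varphi$ as $d\to\infty$, pointwise and hence in $L^1$.

*The subset.* Let $\eta(u)$ be the distance from $u$ to $4\rho\mathbb Z$, and call $\eta(\sigma(x))$ the *height* of $x$. Each sample point $x$ of class 1 nominates the highest sample point in the open ball of radius $\min(e(x),r(V))$ about it, possibly $x$ itself. Keep the nominated points and all points of class 2. Every sample point is then closer to a retained point of its own class than to any point of the other class, so $\hat L_n=0$.

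*The probability of nomination.* Add a point $y$ of class 1 with $\sigma(y)=s$, and let $\pi_d(s)$ be the probability that it is nominated. First let $0\le s\le\rho$, and put $a(u)=P\{\eta(u+N)>s\}$.

The volume $v$ of the ball examined by a given point has density at most $\epsilon$ on $(0,V)$, and an atom at $V$. For $y$ to be nominated, this ball must contain $y$ and no higher point. The points of class 1 have intensity at least $1/2$. Counting nominations by $y$ itself and by other points separately, Mecke's formula and dominated convergence give

$$\limsup_{d\to\infty}\pi_d(s)\le Ee^{-va(s)/2}+\int\varphi(u-s)\,E\{ve^{-va(u)/2}\}\,du. \tag{20}$$

By (19),

$$a(u)\ge P\{s-\eta(u)<N<4\rho-s-\eta(u)\}\ge\tfrac12\bar\Phi\big((s-\eta(u))_+\big).$$

In particular $a(s)\ge1/4$, so the first term in (20) is at most $8\epsilon+e^{-V/8}\le16\epsilon$. Also, for $a>0$,

$$E\{ve^{-va/2}\}\le4\epsilon/a^2+Ve^{-Va/2}\le7\epsilon/a^2.$$

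We split $\int\varphi(u-s)a(u)^{-2}du$ into three parts.

- The set where $\eta(u)>s$ contributes at most 16.
- The interval $|u|\le s$ contributes at most $8\int_0^s\varphi/\bar\Phi^2\le8/\bar\Phi(s)$.
- On the remainder, $|u-s|\ge2\rho$, and the contribution is at most $8\bar\Phi(2\rho)/\epsilon^2\le16$.

By symmetry, we conclude that

$$\limsup_{d\to\infty}\pi_d(s)\le C\epsilon/\bar\Phi(|s|),\qquad|s|\le\rho. \tag{21}$$

*Errors at low height.* Fix $s_0$ with $|s_0|\le1/\rho$, and let $\sigma(x_0)=s_0$. Let $B$ be the ball of volume $t$ about $x_0$, with $t$ to be chosen independently of $d$. Let $N_1$ and $N_2$ count the retained points of the two classes in $B$.

For $|s|\le\rho$, we have $\varphi(s-s_0)\le e\varphi(s)$. Moreover, $P\{|s_0+N|>\rho\}\le2\bar\Phi(\rho-1/\rho)\le C\epsilon$. Therefore (21) yields

$$\limsup_{d\to\infty}EN_1\le Ct\epsilon\Big(1+\int_0^\rho\frac{\varphi(s)}{\bar\Phi(s)}\,ds\Big)\le C_1t\epsilon T$$

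for an absolute constant $C_1\ge1$. Choose $t=1/(4C_1\epsilon T)$. The last bound is then $1/4$, and $\epsilon t\le1/2$.

Adding a point $z$ of class 2 changes only the nominations made from within $r(V)$ of $z$. The increase in $N_1$ is thus at most the number of pairs $(x,y)$ of points of class 1, possibly equal, with $\|x-z\|\le r(V)$, $\|y-x\|\le r(V)$, and $y\in B$. Averaged over $z\in B$, the expected number of such pairs is at most

$$V\,P\{\|U_t+U_V\|\le r(t)\}+V^2P\{\|U_t+U_V+U_V'\|\le r(t)\},$$

where the three vectors are independent and $U'_V$ is a copy of $U_V$. This tends to zero as $d\to\infty$, because the two norms, divided by $r(t)$, tend in probability to $\sqrt2$ and $\sqrt3$. By Mecke's formula, $\limsup_dE\{N_1N_2\}\le\epsilon t/4$.

If $N_2\ge1$ and $N_1=0$, then $x_0$ is assigned class 2. Consequently,

$$\liminf_{d\to\infty}p(x_0)\ge1-e^{-\epsilon t}-\frac{\epsilon t}4\ge\frac{\epsilon t}2=\frac1{8C_1T}.$$

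The values $|s_0|\le1/\rho$ make up a fraction $1/(2\rho^2)\ge1/(4T)$ of a period. By Fatou's lemma, $\overline p\ge c/T^2$ for all sufficiently large $d$, and (6) follows from (15). ∎
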